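# Permutation Routing and Vertex Expansion on Equality Constrained 0-1 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two vertices of a $d$-dimensional 0-1 polytope are joined by a path of at most $d$ edges. We show that on an equality constrained 0-1 polytope, all the vertices can travel at the same time. Put one token on each of the $N\ge2$ vertices. Then every permutation of the tokens can be carried out in at most $\min\{2d-1,\ 8\log_2N\}$ rounds of swaps along disjoint edges. We also show that these polytopes have vertex expansion $\Omega(1/\sqrt{\log N})$, and that a time-dependent walk of $d$ steps on their edges produces an exactly uniform vertex. Up to constant factors, the cube is the worst case. General 0-1 polytopes can require exponentially many rounds.

Next, we treat the integer solutions of arbitrary linear equations in a box of width $U$, where two solutions are adjacent if no third lies between them. We obtain routing in $dU(U+1)$ rounds, vertex expansion $\Omega(1/(U\sqrt d))$, and a walk with spectral gap $\Omega(1/(dU^2))$. The last two orders are optimal. These are existence theorems; we do not claim efficient algorithms.

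## 1 Introduction

An edge following algorithm moves one solution across a polytope, and bounds of Hirsch type tell how few steps can suffice. Naddef [14] proved that the diameter of a 0-1 polytope is at most its dimension. Matsui and Tamura [13] studied the *equality constrained 0-1 polytopes*, the convex hulls of the sets $\{x\in\{0,1\}^n\mid Ax=b\}$ with $A$ and $b$ real. Perfect matchings, set partitions, Eulerian orientations and Latin squares give such polytopes, and so do vertex packings after slack variables are added. Matsui and Tamura isolated an exchange property of this class, Property B, and used it to construct short monotone paths. They then showed that short monotone paths exist on all 0-1 polytopes.

In this paper, we show that Property B gives something which general 0-1 polytopes lack. Put one token on each vertex of a graph. In a *round*, we choose a matching and swap the two tokens on each of its edges. The *routing number* of Alon, Chung and Graham [1] is the least number of rounds that suffices for every permutation of the tokens. It is a simultaneous version of the diameter. For a set $S$ of vertices, let $\partial S$ be the set of vertices outside $S$ with a neighbour in $S$.

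Let $P$ be a 0-1 polytope satisfying Property B, with dimension $d$ and $N\ge2$ vertices. We prove the following.

1. The routing number of the graph of $P$ is at most $\min\{2d-1,\ 8\log_2N\}$.
2. Every set $S$ with $1\le|S|\le N/2$ satisfies $|\partial S|\ge\frac1{20}|S|\sqrt{\ln(N/|S|)/\ln N}$.
3. There are $d$ symmetric stochastic matrices, supported on the edges and the diagonal, whose product has all entries $1/N$.

For the cube, the bound $2d-1$ comes from the network of Beneš [3] (see [1]), and the second statement follows from Harper's theorem [8]. Those results rest on the product structure of the cube, whereas our equations are arbitrary. Routing bounds are also known for regular spectral expanders [1, 15]. The graphs considered here can be very irregular, with degrees exponential in $d$.

Earlier work on the expansion of 0-1 polytopes mostly counts edges. Mihail and Vazirani conjectured that the edge expansion is always at least one (see [6]). Kaibel [10] proved this for several classes, including vertex packing and perfect matching polytopes. Anari, Liu, Oveis Gharan and Vinzant [2] proved it for matroid base polytopes. Leroux and Rademacher [12] list the equality constrained 0-1 polytopes as a class for which even an inverse polynomial bound was open.

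Vertex expansion is a stronger requirement, and it is the one that governs the existence of a rapidly mixing walk with uniform stationary distribution [11]. It can be exponentially small for 0-1 polytopes, as Gillmann [7] showed; Kwok, Lau and Tung [11] gave further examples of poor vertex expansion. Thus none of the three statements extends to all 0-1 polytopes.

Our method also applies to bounded integer variables. The edges are then the Graver moves, which Diaconis and Sturmfels [5] used for sampling. Windisch [19] showed that walks with a fixed set of moves slow down as the right-hand side grows, and Stanley and Windisch [17] obtained fast heat-bath walks in fixed dimension under conditions on the moves. We give bounds that hold for every matrix and depend only on the dimension and the ranges of the variables.

Section 2 constructs evenly spread paths between the levels of a co-ordinate. There we group pairs of solutions by their sum, an idea used by Jerrum and Sinclair [9] and by Kaibel [10]. Their arguments use a unique decomposition of the difference of two solutions, which we replace by an induction. Section 3 proves the routing theorems by combining these paths with the recursion of Beneš. Section 4 treats vertex expansion and random walks. Its inductions follow the patterns of Talagrand [18] and Bobkov [4] for the cube, and of Feder and Mihail [6] for balanced matroids. Section 5 discusses the limits of the results.

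## 2 Fundamental properties

A *box* is a set $I=\{x\in Z^n\mid l\le x\le u\}$ with $l,u\in Z^n$. Its *width* is $\max_i(u_i-l_i)$. A point $z$ is *between* $x$ and $y$ if each $z_i$ lies in the closed interval with ends $x_i$ and $y_i$. The first property below is that of [13]. The second is our version of it for a subset $V$ of a box $I$.

**Property B:** If $x,y,z$ are vertices of $P$ and $z$ is between $x$ and $y$, then $x-z+y$ is a vertex of $P$.

**Property B′:** If $x,y,z\in V$ and $x-z+y\in I$, then $x-z+y\in V$.

Let $G(V)$ be the graph on $V$ in which two distinct points are adjacent when no third point of $V$ is between them. For $s\in V+V$, put $V^s=V\cap(s-V)$.

**Lemma 2.1**

(1) *Every set $\{x\in I\mid Ax=b\}$ satisfies Property B′.*

(2) *A 0-1 polytope $P$ satisfies Property B if and only if its vertex set $V$ satisfies Property B′ in $\{0,1\}^n$. In that case, $G(V)$ is the graph of $P$.*

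(3) *Let $V$ satisfy Property B′ in $I$. For every box $I'\subseteq I$, the set $V\cap I'$ satisfies Property B′ in $I'$, and $G(V\cap I')$ is an induced subgraph of $G(V)$. Each set $V^s$ has this form.*

**Proof.** Statement (1) follows from $A(x-z+y)=b$.

For 0-1 vectors, $x-z+y$ is 0-1 valued exactly when $z$ is between $x$ and $y$. This gives the equivalence in (2). The vertices between $x$ and $y$ span a face of $P$, so $x$ and $y$ span an edge if there is no third such vertex. If there is a third one, $z$, then $x+y=z+(x-z+y)$ shows that they do not span an edge.

In (3), Property B′ is clearly inherited, and a point between two points of $I'$ lies in $I'$. Finally, let $s=x+y$ with $x,y\in V$. For $z\in V$, Property B′ says that $s-z\in V$ if and only if $s-z\in I$. Hence $V^s=V\cap(I\cap(s-I))$. □

In the rest of this paper, $V$ is a non-empty set satisfying Property B′ in a box of width at most $U$, where $U$ is a positive integer. We write $N=|V|$, and $d=d(V)$ for the dimension of its convex hull. Up to translation, the case $U=1$ is that of the 0-1 polytopes satisfying Property B.

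Fix a co-ordinate $i$. The *level* $t$ of $V$ is $V_t=\{x\in V\mid x_i=t\}$, and $N_t=|V_t|$. A path of $G(V)$ is *ascending* if $x_i$ strictly increases along it. Such a path has at most $U$ edges. A single point counts as an ascending path.

The next lemma is the basis of all our results. It makes no assumption on the sizes of the intermediate levels.

**Lemma 2.2** *Let $j<k$ and $\mu=\min\{N_j,N_k\}>0$. There is a random ascending path $\Gamma$ whose first point is uniform on $V_j$, whose last point is uniform on $V_k$, and which satisfies*

$$\Pr[z\in\Gamma]\le\frac1{\max\{N_t,\mu\}}\qquad\text{for all }t\text{ and all }z\in V_t .$$

**Proof.** We use induction on $N$. By Lemma 2.1 (3), we may assume that $j\le x_i\le k$ on $V$. For $t=j$ and $t=k$, the bound follows from the uniformity of the ends.

Suppose first that $N_r\ge\mu$ for some $j<r<k$. Apply induction to $\{x\in V\mid x_i\le r\}$ and to $\{x\in V\mid x_i\ge r\}$. The first path ends at a uniform point of $V_r$, and the second starts at one. So we can couple them to meet, and join them. The bound is inherited, because $\min\{N_j,N_r\}$ and $\min\{N_r,N_k\}$ are at least $\mu$.

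Now suppose that $N_t<\mu$ for all $j<t<k$. If $N_j=N_k=1$, then $V$ consists of two adjacent points and we take this edge. Otherwise, put

$$\Sigma=\{s\in V_j+V_k\mid V^s\ne V\}.$$

Let $M_s$ be the number of pairs in $V_j\times V_k$ with sum $s$. The levels $j$ and $k$ of $V^s$ both have $M_s$ points. For $s\in\Sigma$, induction gives a path $\Gamma^s$ in $V^s$ which contains each point of $V^s$ with probability at most $1/M_s$, with equality on these two levels.

Choose $s\in\Sigma$ with probability $M_s/M$, where $M=\sum_{s\in\Sigma}M_s$, and let $\Gamma=\Gamma^s$. For $z\in V_t$,

$$\Pr[z\in\Gamma]\le\frac{\nu(z)}M,\qquad\text{where }\ \nu(z)=|\{s\in\Sigma\mid s-z\in V_{j+k-t}\}|,$$

with equality when $t\in\{j,k\}$. There are two cases.

*Case 1: $\Sigma=V_j+V_k$.* Then $M=N_jN_k$ and $\nu(z)\le N_{j+k-t}$, with equality for $t\in\{j,k\}$. So the ends are uniform. For $j<t<k$, the probability is at most $\mu/(N_jN_k)\le1/\mu$.

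*Case 2: some $s\in V_j+V_k$ satisfies $V=s-V$.* This $s$ is unique, being twice the barycentre of $V$. We have $N_j=N_k=M_s=\mu\ge2$, and so $M=\mu(\mu-1)>0$. The omitted vector $s$ satisfies $s-z\in V_{j+k-t}$ for every $z\in V_t$. Hence $\nu(z)\le N_{j+k-t}-1\le\mu-1$, with equality throughout for $t\in\{j,k\}$. Again the ends are uniform and every probability is at most $1/\mu$. □

Grouping by sums once more, we can join the whole of $V$ to its highest level.

**Lemma 2.3** *Let $V_k$ be the highest non-empty level. There are non-negative weights on the ascending paths ending in $V_k$ such that, for every $z\in V$,*

(1) *the paths starting at $z$ have total weight $N_k/N$, and*

(2) *the paths containing $z$ have total weight at most 1, with equality if $z\in V_k$.*

**Proof.** Give each one-point path in $V_k$ the weight $N_k/N$. For each $j<k$ and $s\in V_j+V_k$, define $M_s$ as above. Apply Lemma 2.2 to the levels $j$ and $k$ of $V^s$, and add the law of the resulting path multiplied by $M_s/N$. Note that $s$ determines $j$.

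A point $z\in V_j$ with $j<k$ receives starting weight $1/N$ from each $s\in z+V_k$, and none from other sums. This proves (1).

Each $s$ contributes at most $1/N$ to the weight through a point $z$, and contributes nothing unless $s-z\in V$. This proves (2) for $z\notin V_k$. For $z\in V_k$, exactly $N-N_k$ sums contribute $1/N$ each, and the one-point path contributes $N_k/N$. □

## 3 Permutation routing

Let $\mathrm{rt}(V)$ be the routing number of $G(V)$. A permutation $\sigma$ asks that the token at $x$ be moved to $\sigma(x)$. If $\sigma$ is a product of $T$ rounds, then so is $\sigma^{-1}$.

We will use the following *rescheduling rule*. Given a sequence of swaps along edges, assign to each a time in $\{1,\dots,T\}$, so that whenever two swaps share a vertex, the later one gets a strictly larger time. Since disjoint swaps commute, the product of the sequence is then a product of $T$ rounds.

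**Lemma 3.1** *Let $V_k$ be the highest non-empty level and $\sigma$ a permutation of $V$. There is a set $X\subseteq V$ of size $N_k$ such that $X$ is joined to $V_k$ by $N_k$ vertex-disjoint ascending paths, and the same is true of $\sigma(X)$.*

**Proof.** Construct an acyclic network from two copies $V'$ and $V''$ of $V$, with capacity one at every vertex. For each edge $xy$ of $G(V)$ with $x_i<y_i$, include the arcs $y'\to x'$ and $x''\to y''$. For each $x\in V$, include the *crossing arc* $x'\to\sigma(x)''$. The sources are the points of $V_k'$, and the sinks are those of $V_k''$.

Send flow backwards along the weighted paths of Lemma 2.3 in $V'$, and forwards along them in $V''$. Put $N_k/N$ on each crossing arc. By Lemma 2.3, this is a feasible flow of value $N_k$.

By the integrality of network flow polytopes [16], this flow is a convex combination of integral feasible flows of value $N_k$. Any one of them consists of $N_k$ vertex-disjoint paths, each using one crossing arc. Let $X$ be the set of points whose crossing arcs are used. □

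In the next theorem, $L$ denotes the largest value of $\|x-y\|_\infty$ over the edges $xy$ of $G(V)$.

**Theorem 3.2** *Let $V$ satisfy Property B′ in a box of width at most $U$, and let $N\ge2$. Then*

$$\mathrm{rt}(V)\le dU\min\{U+1,\ 2L+2\}.$$

*If $U=1$, then $\mathrm{rt}(V)\le 2d-1$.*

**Proof.** Choose a co-ordinate $i$ which is not constant on $V$, and translate so that $0\le x_i\le U$ on $V$. Starting from a permutation $\sigma_0=\sigma$, we construct $\sigma_1,\dots,\sigma_U$ such that $\sigma_r$ maps each level higher than $U-r$ onto itself.

Let $0\le r<U$, and put $k=U-r$. If $V_k$ is empty, let $\alpha_r$ and $\beta_r$ be the identity. Otherwise, apply Lemma 3.1 to the restriction of $\sigma_r$ to $\{x\in V\mid x_i\le k\}$. On each path from $X$, swap along the first edge, then along the second, and so on. This carries the token at the start of each path to its end. The resulting permutation $\alpha_r$ satisfies $\alpha_r(X)=V_k$ and fixes all points of higher levels. In the same way, the other family of paths gives $\beta_r$ with $\beta_r(\sigma_r(X))=V_k$. In both cases, $\sigma_{r+1}=\beta_r\sigma_r\alpha_r^{-1}$ has the required property.

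Put $\alpha=\alpha_{U-1}\cdots\alpha_0$ and $\beta=\beta_{U-1}\cdots\beta_0$. Then $\sigma=\beta^{-1}\sigma_U\alpha$, and $\sigma_U$ preserves every level.

The paths of stage $r$ have at most $U-r$ edges, so $\alpha$ takes at most $U(U+1)/2$ rounds. Alternatively, give a swap of stage $r$ whose lower end is in level $t$ the time $(L+1)r+t+1$. Within a stage, the times increase along each path. For any two swaps with a common vertex, the levels of the lower ends differ by at most $L$, so a later stage gets a larger time. Thus the rescheduling rule applies. As $t+1\le U-r$, at most $(L+1)U$ rounds are used. The same bounds hold for $\beta$.

The levels can be treated in parallel, and so

$$\mathrm{rt}(V)\le U\min\{U+1,\ 2L+2\}+\max_t\mathrm{rt}(V_t).$$

Every non-empty level has dimension at most $d-1$, and a single point needs no round. The first bound follows by induction. For $U=1$, each step of the recursion costs two rounds, and a one-dimensional set is a single edge, which needs only one. □

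Suppose that $V=\{x\in I\mid Ax=b\}$ with $A$ totally unimodular. Then the difference of two adjacent points is a circuit of $A$, so $L=1$ and $\mathrm{rt}(V)\le4dU$. The grid $\{0,\dots,U\}^d$ has diameter $dU$. Hence this bound is optimal up to a factor of four, and the bound $2d-1$ is optimal up to a factor of two.

The dimension can be much larger than $\log N$. For example, the perfect matching polytope of a complete graph on an even number $m$ of nodes has dimension of order $m^2$, while $\log N$ has order $m\log m$. We now show that for 0-1 polytopes, the rounds can be compressed.

Let $U=1$. Split $V$ into its two levels with respect to a non-constant co-ordinate, and continue in each part. This gives a fixed tree of *cells*, with $V$ at depth 0. A one-point cell is carried unchanged to the next depth, so the cells at depth $d$ are the single points.

Suppose that a cell $W$ is split. For $x$ and $y$ in different parts, let $\varphi_W(x,y)=\varphi_W(y,x)$ be the weight which Lemma 2.3, applied to $W$, gives to the one-edge path between them. It is zero if they are not adjacent. If $x$ lies in a part of size $p|W|$, that lemma gives

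$$\sum_y\varphi_W(x,y)=1-p. \tag{3.1}$$

**Theorem 3.3** *The graph of a 0-1 polytope satisfying Property B with $N$ vertices has routing number at most $4e\ln N\le8\log_2N$.*

**Proof.** Run the recursion of Theorem 3.2 on the tree of cells, down to the single points. This writes the given permutation as

$$\sigma=(\beta^{(d)}\cdots\beta^{(1)})^{-1}\,\alpha^{(d)}\cdots\alpha^{(1)},$$

where $\alpha^{(r)}$ and $\beta^{(r)}$ are matchings formed inside the cells of depth $r-1$.

At each use of Lemma 3.1, choose the integral flow at random according to the convex combination in its proof. Then, conditionally on all choices at smaller depths, an edge $xy$ across the split of a cell $W$ of depth $r-1$ belongs to $\alpha^{(r)}$ with probability $\varphi_W(x,y)$. The same holds for $\beta^{(r)}$. These probabilities do not depend on the permutation that remains to be routed in $W$.

We schedule the swaps of $\alpha^{(1)},\dots,\alpha^{(d)}$ as early as possible. Put $D_0(x)=0$. If $xy\in\alpha^{(r)}$, perform this swap at the time

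$$D_r(x)=D_r(y)=1+\max\{D_{r-1}(x),D_{r-1}(y)\}.$$

For an unmatched point, put $D_r(x)=D_{r-1}(x)$. By the rescheduling rule, $D=\max_xD_d(x)$ rounds suffice.

We claim that for every cell $W$ of depth $r$ and every $x\in W$,

$$\mathrm E\,e^{D_r(x)}\le(N/|W|)^{2e-1}.$$

This holds for $r=0$. Let $W$ be a split cell of depth $r-1$, and let $x$ lie in a part of size $p|W|$. By (3.1), $x$ is unmatched with conditional probability $p$. Therefore

$$\begin{aligned}
\mathrm E\,e^{D_r(x)}&\le p\,\mathrm E\,e^{D_{r-1}(x)}+e\sum_y\varphi_W(x,y)\left(\mathrm E\,e^{D_{r-1}(x)}+\mathrm E\,e^{D_{r-1}(y)}\right)\\
&\le\bigl(1+(2e-1)(1-p)\bigr)(N/|W|)^{2e-1}.
\end{aligned}$$

Since $1-p\le\ln(1/p)$, the first factor is at most $p^{-(2e-1)}$. This proves the claim.

At depth $d$, summing over the $N$ points gives $\mathrm E\,e^D\le N^{2e}$. By Jensen's inequality, $\mathrm E\,D\le2e\ln N$. The same argument applies to the matchings $\beta^{(r)}$. So some outcome uses at most $4e\ln N$ rounds in total. □

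## 4 Vertex expansion and random walks

Let $1\le|S|\le N/2$. Some permutation moves every token out of $S$, and at most $|\partial S|$ tokens leave $S$ in one round. Hence

$$|\partial S|\ge|S|/\mathrm{rt}(V). \tag{4.1}$$

Thus Section 3 already bounds the vertex expansion $\min_S|\partial S|/|S|$ from below. In this section, we obtain its optimal order. Put

$$h=h(V)=\min\{d,\ \ln N\}.$$

Fix a co-ordinate which is not constant on $V$. The indices $j,k,t$ now run over the non-empty levels, of which there are at most $U+1$. Put

$$p_t=\frac{N_t}N,\qquad q_t=1-p_t,\qquad a_{jkt}=\frac{p_t}{\max\{p_t,\min\{p_j,p_k\}\}}\le1 .$$

For $j<k$, let $\Gamma_{jk}$ be the path of Lemma 2.2. It contains a given point of $V_t$ with probability at most $a_{jkt}/N_t$.

**Lemma 4.1** *For every non-empty level $t$, we have $h(V_t)\le h-q_t$ and*

$$\sum_{j<k}p_jp_k\,a_{jkt}\le2Up_tq_t .$$

**Proof.** The first statement follows from $d(V_t)\le d-1$ and $\ln p_t\le-q_t$.

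If $p_t\le1/2$, use $a_{jkt}\le p_t/\min\{p_j,p_k\}$. The sum is then at most $p_t\sum_{j<k}(p_j+p_k)\le Up_t\le2Up_tq_t$. If $p_t>1/2$, use $a_{jkt}\le1$. The sum is then at most $(1-p_t^2)/2\le q_t\le2p_tq_t$. □

**Theorem 4.2** *Let $V$ satisfy Property B′ in a box of width at most $U$. Every $S\subseteq V$ with $1\le|S|\le N/2$ satisfies*

$$|\partial S|\ \ge\ \frac{|S|}{20U}\,\min\left\{1,\ \sqrt{\frac{\ln(N/|S|)}h}\right\}.$$

**Proof.** For $w>0$ and $m\ge0$, define

$$g_w(m)=\max_{0\le y\le1}\,(2ym-wy^2).$$

This function is non-increasing in $w$, and $0\le g_w(m)\le m^2/w$. The maximum is attained at $y=\min\{1,m/w\}$. Checking the cases $m\le w$ and $m>w$, we see that this $y$ satisfies

$$m-g_w(m)\le wy. \tag{4.2}$$

Fix $0<\kappa\le1$ and put $\varepsilon=\sqrt\kappa/(4U)$. For an arbitrary $S\subseteq V$, write $m=|S|/N$, $\delta=|\partial S|/N$ and $w=e^{-\kappa h}$. We prove by induction on $N$ that

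$$\delta\ge\varepsilon\,(m-g_w(m)). \tag{4.3}$$

If $N=1$, then $w=1$ and $m\in\{0,1\}$, so the right-hand side is zero.

Let $N\ge2$, and split $V$ into levels as above. Put

$$m_t=\frac{|S\cap V_t|}{N_t},\qquad \delta_t=\frac{|\partial S\cap V_t|}{N_t},\qquad w_t=(1+\kappa q_t)\,w .$$

Then $w_t\le2w$, and $w_t\le e^{-\kappa h(V_t)}$ by Lemma 4.1. The boundary of $S\cap V_t$ in $G(V_t)$ is contained in $\partial S$. So induction gives

$$r_t:=\delta_t-\varepsilon\,(m_t-g_{w_t}(m_t))\ge0 .$$

Let $y_t$ attain the maximum in $g_{w_t}(m_t)$. By (4.2), $\delta_t\le r_t+2\varepsilon wy_t$. A path with exactly one end in $S$ meets $\partial S$. Applying this to $\Gamma_{jk}$, we obtain

$$|m_j-m_k|\le\sum_ta_{jkt}\,\delta_t\le\sum_ta_{jkt}\,(r_t+2\varepsilon wy_t). \tag{4.4}$$

Put $\Delta=\sum_tp_tg_{w_t}(m_t)-g_w(m)$. Taking $y=\sum_tp_ty_t$ in the definition of $g_w(m)$ gives

$$\Delta\le\sum_{j<k}p_jp_k\Bigl[2(y_j-y_k)(m_j-m_k)-w(y_j-y_k)^2\Bigr]-\kappa w\sum_tp_tq_ty_t^2 .$$

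Write $\eta=|y_j-y_k|\le1$. By (4.4), the bracket is at most

$$\begin{aligned}
2\sum_ta_{jkt}r_t+4\varepsilon w\eta\sum_ta_{jkt}y_t-w\eta^2
&\le2\sum_ta_{jkt}r_t+4\varepsilon^2w\Bigl(\sum_ta_{jkt}y_t\Bigr)^2\\
&\le\sum_ta_{jkt}\,(2r_t+8U\varepsilon^2wy_t^2).
\end{aligned}$$

The last step is the Cauchy–Schwarz inequality, with $\sum_ta_{jkt}\le U+1\le2U$. Lemma 4.1 and $16U^2\varepsilon^2=\kappa$ now give

$$\Delta\le4U\sum_tp_tq_tr_t+(16U^2\varepsilon^2-\kappa)\,w\sum_tp_tq_ty_t^2\le4U\sum_tp_tr_t .$$

Consequently,

$$\delta-\varepsilon(m-g_w(m))=\sum_tp_tr_t-\varepsilon\Delta\ge(1-4U\varepsilon)\sum_tp_tr_t\ge0 .$$

This proves (4.3).

Finally, let $0<m\le1/2$ and choose $\kappa=\min\{1,\ \ln(1/m)/(2h)\}$. Then $g_w(m)\le m^2e^{\kappa h}\le m^{3/2}$, and (4.3) gives

$$\delta\ge\frac{\sqrt\kappa}{4U}\left(1-\frac1{\sqrt2}\right)m .$$

The theorem follows, since $(1-1/\sqrt2)/(4\sqrt2)>1/20$. □

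Since $h\le\ln N$, the case $U=1$ contains statement 2 of the Introduction. In the cube, the Hamming balls of radius between $d/4$ and $(d-1)/2$ attain this bound up to a constant factor. In the grid $\{0,\dots,U\}^d$, the set $\{x\mid\sum_i x_i<dU/2\}$ has between $N/4$ and $N/2$ points, and its boundary has size $O(N/(U\sqrt d))$. So the order $1/(U\sqrt d)$ of the vertex expansion is optimal in both parameters.

The same paths define a rapidly mixing walk. Recall that the spectral gap of a symmetric stochastic matrix is the difference between its two largest eigenvalues.

**Theorem 4.3** *Let $V$ satisfy Property B′ in a box of width at most $U$, and let $N\ge2$. There is a symmetric stochastic matrix, supported on the edges of $G(V)$ and the diagonal, whose diagonal entries are at least $1/2$ and whose spectral gap is at least $1/(8U^2h)$.*

**Proof.** We construct, by induction, edge weights $c_{xy}\ge0$ with total weight at most $4U^2h$ at each point, such that every function $f$ on $V$ with mean $\bar f$ satisfies

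$$\sum_{x\in V}(f(x)-\bar f)^2\le\sum_{\text{edges }xy}c_{xy}\,(f(x)-f(y))^2. \tag{4.5}$$

There is nothing to prove for a single point. Otherwise, use the weights given by induction inside the levels. For an edge joining different levels, put

$$c_{xy}=NU\sum_{j<k}p_jp_k\Pr[xy\in\Gamma_{jk}].$$

Let $f_t$ be the mean of $f$ on $V_t$. The left-hand side of (4.5) equals

$$\sum_t\sum_{x\in V_t}(f(x)-f_t)^2+N\sum_{j<k}p_jp_k(f_j-f_k)^2 .$$

The path $\Gamma_{jk}$ has uniform ends and at most $U$ edges. Hence $(f_j-f_k)^2\le U\,\mathrm E\sum_{xy\in\Gamma_{jk}}(f(x)-f(y))^2$, and (4.5) follows.

A path has at most two edges at a point. By Lemma 4.1, the new weight at a point of $V_t$ is at most

$$2NU\sum_{j<k}p_jp_k\,a_{jkt}/N_t\le4U^2q_t .$$

So the total weight there is at most $4U^2(h(V_t)+q_t)\le4U^2h$.

Take $c_{xy}/(8U^2h)$ as the off-diagonal entries of the matrix. The bound on the spectral gap is then (4.5). □

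This order is also optimal. For any symmetric walk on the edges of the grid, testing with the co-ordinate functions bounds the gap by $6/(dU(U+2))$.

For 0-1 polytopes, a walk whose rule changes with time can be exact.

**Theorem 4.4** *Let $P$ be a 0-1 polytope of dimension $d\ge1$ satisfying Property B. There are symmetric stochastic matrices $K_1,\dots,K_d$, supported on the edges of $P$ and the diagonal, such that every entry of $K_d\cdots K_1$ equals $1/N$.*

**Proof.** We use the tree of cells of Section 3. Let $W$ be a split cell of depth $r-1$, and let $x$ lie in a part $W'$ of size $p|W|$. Put $K_r(x,x)=p$, and $K_r(x,y)=\varphi_W(x,y)$ for $y\in W\setminus W'$. On a one-point cell of depth $r-1$, put $K_r(x,x)=1$. All other entries are zero. By (3.1), $K_r$ is symmetric and stochastic.

Start from the uniform distribution on $W'$ and take one step of $K_r$. Each point of $W'$ receives probability $p/|W'|=1/|W|$. Each point of $W\setminus W'$ receives the same, by (3.1) applied to that part. Thus the steps $K_d,\dots,K_1$ carry any single point to the uniform distributions on successively larger cells, ending with $V$. □

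## 5 Discussions

The diameter bound $d$ holds for every 0-1 polytope, but its simultaneous version needs a hypothesis such as Property B. For large $d$, Gillmann [7] constructed 0-1 polytopes in $R^d$ with vertex expansion at most $2^{-0.32d}$ (see also [12]). By (4.1), their routing numbers are at least $2^{0.32d}$.

For $U=1$, Lemma 2.2 gives a random edge with uniform ends between the two levels of every face obtained by fixing co-ordinates. In Kaibel's terminology, every 0-1 polytope satisfying Property B therefore has *fractional wall-matchings*. He proved that a 0-1 polytope with fractional wall-matchings has edge expansion at least one [10, Theorem 6]. As a by-product, the equality constrained 0-1 polytopes satisfy the inequality conjectured by Mihail and Vazirani.

For $U=1$, Sections 3 and 4 use nothing beyond these random edges, since multiplying the law of the edge by $N_0N_1/N$ gives the edge weights needed in Lemma 2.3. Hence our theorems on 0-1 polytopes hold for every 0-1 polytope with fractional wall-matchings. This includes the base polytopes of balanced matroids [6, 10], and in particular the spanning tree polytopes.

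Our paths and transition probabilities are defined through the numbers of solutions in smaller boxes, and we give no efficient way to compute them. Already the question whether $Ax=b$ has a 0-1 solution is NP-complete. What the theorems show is that, whatever the equations, the graph itself has no serious bottleneck when the variables have small ranges.

Two questions remain open. The first is whether $\mathrm{rt}(V)=O(dU)$ for every set satisfying Property B′; Theorem 3.2 proves this when $L$ is bounded. The second concerns the Hirsch bound. A $d$-dimensional polytope with $f$ facets has at most $\binom fd\le f^{f-d}$ vertices. So Theorem 3.3 bounds the routing number of a 0-1 polytope satisfying Property B by $8(f-d)\log_2f$. We do not know whether the logarithm can be removed.

## References

[1] N. Alon, F. R. K. Chung and R. L. Graham, Routing permutations on graphs via matchings, SIAM J. Discrete Math. 7 (1994) 513–530.

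[2] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, Proc. 51st ACM STOC (2019) 1–12.

[3] V. E. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic (Academic Press, New York, 1965).

[4] S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, Ann. Probab. 25 (1997) 206–214.

[5] P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, Ann. Statist. 26 (1998) 363–397.

[6] T. Feder and M. Mihail, Balanced matroids, Proc. 24th ACM STOC (1992) 26–38.

[7] R. Gillmann, 0/1-Polytopes: Typical and Extremal Properties, Doctoral thesis, Technische Universität Berlin, 2007.

[8] L. H. Harper, Optimal numberings and isoperimetric problems on graphs, J. Combin. Theory 1 (1966) 385–393.

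[9] M. Jerrum and A. Sinclair, Approximating the permanent, SIAM J. Comput. 18 (1989) 1149–1178.

[10] V. Kaibel, On the expansion of graphs of 0/1-polytopes, in: The Sharpest Cut (SIAM, Philadelphia, 2004) 199–216; numbering as in arXiv:math/0112146.

[11] T. C. Kwok, L. C. Lau and K. C. Tung, Cheeger inequalities for vertex expansion and reweighted eigenvalues, arXiv:2203.06168 (2022).

[12] B. Leroux and L. Rademacher, Expansion of random 0/1 polytopes, arXiv:2207.03627 (2022).

[13] T. Matsui and S. Tamura, Adjacency on combinatorial polyhedra, Discrete Applied Mathematics 56 (1995) 311–321.

[14] D. Naddef, The Hirsch conjecture is true for (0,1)-polytopes, Mathematical Programming 45 (1989) 109–110.

[15] R. Nenadov, Routing permutations on spectral expanders via matchings, Combinatorica 43 (2023) 737–742.

[16] A. Schrijver, Theory of Linear and Integer Programming (Wiley, Chichester, 1986).

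[17] C. Stanley and T. Windisch, Heat-bath random walks with Markov bases, arXiv:1605.08386 (2016).

[18] M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, Geom. Funct. Anal. 3 (1993) 295–314.

[19] T. Windisch, Rapid mixing and Markov bases, arXiv:1505.03018 (2015).
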